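\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fin}{\hfill$\Box$}

\begin{document}
\title{Sparse ANOVA metamodels of bounded order:\\ optimal oracle inequalities at every noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a metamodel from $n$ independent runs of a model with $d$ independent uniform inputs and Gaussian noise of any variance $\sigma^2\ge0$. The case $\sigma=0$ is that of a deterministic code. The metamodel is a sum of $s$ ANOVA terms of order at most $q$, each in the unit ball of a tensor product Sobolev space of smoothness $\alpha>1/2$. For fixed $q\ge2$ we prove an oracle inequality with remainder $s\rho_s$, provided that
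\[
\rho_s=\Big(\frac{\sigma^2}{n}\log^{q-1}\big(e+\frac n{\sigma^2}\big)\Big)^{\frac{2\alpha}{2\alpha+1}}+\frac{\sigma^2\log d}{n}+\Big(\frac sn\Big(\log^{q-1}\big(e+\frac ns\big)+\log d\Big)\Big)^{2\alpha}
\]
is below a constant. If $d>q$ and $s\le\sqrt d$, no estimator has a remainder of smaller order. For models in the class, the convex ridge-group-sparse estimator attains this rate when $s\ge\log(nd)$. We also find the minimax rate of sparse additive models when $\log d\le s\le\sqrt d$, $\sigma^2\log(ed)\le n$ and $n$ exceeds a multiple of $s\log d\log\log(8d)$. At $\sigma=0$ it is $s(s/n)^{2\alpha}$, with no dependence on $d$.
\end{abstract}

\begin{quote}\small
\textbf{R\'esum\'e.} Nous d\'eterminons, \`a tout niveau de bruit, l'ordre optimal du terme de reste dans les in\'egalit\'es oracle pour les m\'eta-mod\`eles ANOVA creux d'ordre born\'e $q\ge2$. Les entr\'ees sont ind\'ependantes et uniformes, les noyaux sont de type Sobolev, et l'on suppose $d>q$, $s\le\sqrt d$ et $\rho_s$ assez petit. Le cas des codes d\'eterministes est inclus.
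\end{quote}

\section{Introduction}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the model
\begin{equation}\label{model}
Y=m(X)+\sigma\varepsilon ,
\end{equation}
where $X$ is uniform on $[0,1]^d$, $\varepsilon$ is an independent standard Gaussian variable, and $\sigma\ge0$. The unknown function $m$ is square integrable. Its Hoeffding decomposition $m=m_0+\sum_v m_v$ has one term for each nonempty group of variables $v$, and the normalised variances of these terms are the Sobol indices \cite{Sobol}. A metamodel estimates a few of the terms and discards the others.

Huet and Taupin \cite{HT} build such a metamodel from the ANOVA kernels of Durrande et al.\ \cite{Durrande} and a ridge-group-sparse penalty, and they establish oracle inequalities for it. Kamari et al.\ \cite{KHT} extend these to non-Gaussian errors. The proofs are written for $\sigma=1$. Yet sensitivity analysis is very often applied to deterministic codes, and the simulations of \cite{HT} show much smaller errors at $\sigma=0$. We ask how accurate a sparse metamodel can be when the noise is small or absent, and whether the same estimator remains optimal.

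Let us first recall what is known when the noise is of order one. For additive models with $s$ active variables, doubly penalised estimators were studied by Meier et al.\ \cite{Meier}, Koltchinskii and Yuan \cite{KY}, Raskutti et al.\ \cite{RWY}, and Tan and Zhang \cite{TZ}. For smoothness $\alpha$, the minimax rate found in \cite{RWY} is $s(n^{-2\alpha/(2\alpha+1)}+n^{-1}\log(d/s))$. Lin \cite{Lin} obtained the rate $(n^{-1}\log^{q-1}n)^{2\alpha/(2\alpha+1)}$ for tensor product interactions of order $q$ in fixed dimension. Yang and Tokdar \cite{YT} treated sparse sums of isotropic terms.

For exact function values, Tyagi and Vyb\'iral \cite{TV} recover sparse models with interactions from specially chosen points. With independent points and a given Hilbert space, Krieg and Ullrich \cite{KU} showed that least squares is optimal up to a logarithmic oversampling. Dolbeault et al.\ \cite{DKU} removed this factor by selecting a subsample; see the surveys \cite{SU,KU26}. Compressed sensing, as in Rauhut and Ward \cite{RW}, handles unknown supports at the price of further logarithms. To our knowledge, the exact rate in $(n,d,s,\sigma)$ under a random design is not given by these works, even for additive models.

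\subsection*{Our contributions}

We fix the maximal order $q$ of the interactions and use kernels of Sobolev type. The first three results concern $q\ge2$ and assume that the quantity $\rho_s$ of Equation~\eqref{rho} is below a constant.

First, we prove an oracle inequality with remainder $s\rho_s$ for a penalised least-squares estimator. Its constants do not depend on $n,d,s$ or $\sigma$. For a deterministic code with a few terms, the squared error decreases like $n^{-2\alpha}$ instead of $n^{-2\alpha/(2\alpha+1)}$, up to logarithms.

Second, we show that for models in the class, the ridge-group-sparse estimator attains this rate when $s\ge\log(nd)$. Only its tuning has to change.

Third, we show that the remainder is optimal, logarithms included, when $d>q$ and $s\le\sqrt d$. It is also the minimax rate over the class, up to a factor of order at most $(\log\log(8d))^{2\alpha}$. This factor disappears if $\log d=O(\log^{q-1}(e+n/s))$.

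Finally, we find the minimax rate of additive models, under the conditions of Theorem~\ref{additive}. Without noise it does not depend on $d$, whereas the rate with pairwise interactions does.

Section~\ref{meta} defines the spaces and the estimators, and Section~\ref{sens} relates their error to that of the Sobol indices. The results are stated in Section~\ref{results}. Section~\ref{sketch} describes the main step of the proofs, which are given in full in Section~\ref{proofs}.

\section{Meta-modelling}\label{meta}

\subsection{RKHS construction}

Let $\alpha>1/2$. Throughout, $k_0$ is a kernel on $[0,1]$ whose reproducing kernel Hilbert space (RKHS) $\cH_0$ is the set of centred functions of the Sobolev space $W_2^\alpha[0,1]$, with an equivalent norm. The centring of \cite{Durrande} produces such a kernel from the Brownian kernel ($\alpha=1$) and from the Mat\'ern kernel used in \cite{HT} ($\alpha=2$). The Gaussian kernel is not covered.

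Let $d\ge\max(q,2)$, and let $\cP$ be the set of $v\subset\{1,\dots,d\}$ with $1\le|v|\le q$. Let $\cH_v$ be the RKHS with kernel $\prod_{a\in v}k_0(x_a,x'_a)$. We denote by $\cH$ the space of functions
\[
f=f_0+\sum_{v\in\cP}f_v,\qquad f_0\in\R,\quad f_v\in\cH_v .
\]
This sum is orthogonal in $L^2$ and is the Hoeffding decomposition of $f$. Put $S_f=\{v\in\cP:f_v\ne0\}$ and
\[
\cF=\{f\in\cH:\ \|f_v\|_{\cH_v}\le1\text{ for all }v\in\cP\},\qquad
\cF_s=\{f\in\cF:\ |S_f|\le s\}.
\]

\subsection{Selection step}

We write $\|\cdot\|_2$ for the norm of $L^2[0,1]^d$, and $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$. Given a finite set $\cS$ of positive integers and a penalty, the first estimator $\widetilde f$ is defined by
\begin{equation}\label{ls}
(\widetilde s,\widetilde f)\in\operatorname{argmin}\big\{\|Y-f\|_n^2+\mathrm{pen}(s):\ s\in\cS,\ f\in\cF_s\big\}.
\end{equation}
The second is the ridge-group-sparse estimator of \cite{HT}, which solves a convex problem:
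\begin{equation}\label{rgs}
\widehat f\in\operatorname{argmin}\Big\{\|Y-f\|_n^2+\gamma\sum_{v\in\cP}\|f_v\|_n+\mu\sum_{v\in\cP}\|f_v\|_{\cH_v}:\ f\in\cF\Big\}.
\end{equation}

\section{Sensitivity analysis}\label{sens}

For a nonconstant $f\in L^2$, let $\mathrm{SI}_v(f)=\|f_v\|_2^2/\Var f(X)$ be the Sobol index of the group $v$. An $L^2$ bound on a metamodel controls all the indices together (bounds of this type are studied by Panin \cite{Panin}). If $m$ and $f$ are nonconstant, then
\begin{equation}\label{sobol}
\sum_{v\ne\emptyset}|\mathrm{SI}_v(m)-\mathrm{SI}_v(f)|\le\frac{2\|m-f\|_2}{\sqrt{\Var m(X)}} .
\end{equation}
Indeed, let $a$ and $b$ be the unit vectors proportional to $(\|m_v\|_2)_v$ and $(\|f_v\|_2)_v$, and let $\theta$ be their angle. The left side is at most $|a-b|\,|a+b|=2\sin\theta$. The distance from $(\|m_v\|_2)_v$ to the line $\R b$ equals $\sqrt{\Var m(X)}\sin\theta$, and it is at most $\|m-f\|_2$.

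\section{Theoretical results: optimal oracle inequalities}\label{results}

\subsection{Notations and statements}

All constants depend only on $k_0$, on $q$ and, in the upper bounds, on a confidence parameter $\eta\in(0,1)$. For an integer $s\ge1$ let
\begin{equation}\label{rho}
\rho_s=\Big(\frac{\sigma^2}{n}\log^{q-1}\big(e+\frac n{\sigma^2}\big)\Big)^{\frac{2\alpha}{2\alpha+1}}+\frac{\sigma^2\log d}{n}+\Big(\frac sn\Big(\log^{q-1}\big(e+\frac ns\big)+\log d\Big)\Big)^{2\alpha},
\end{equation}
where the first term is $0$ if $\sigma=0$. We define $\rho_s^-$ in the same way, with $\log d/\log\log(8d)$ in place of $\log d$ in the last term.

\begin{theo}\label{oracle}
Let $q\ge2$. There are constants $C_0,C_1,C_2$ with the following property. Let $\cS$ be a nonempty set of integers $s\ge1$ satisfying $C_0\rho_s\le1$, and let $\mathrm{pen}(s)=C_1s\rho_s$. Then, on an event of probability at least $1-\eta$ which does not depend on $m$,
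\[
\|m-\widetilde f\|_2^2\le C_2\inf_{s\in\cS}\ \inf_{f\in\cF_s}\Big\{\|m-f\|_n^2+\|m-f\|_2^2+s\rho_s\Big\}.
\]
\end{theo}

\begin{theo}\label{convex}
Let $q\ge2$. There are constants $C_0,C_1,C_2$ with the following property. Let $s\ge\log(nd)$, let $\lambda>0$ satisfy $C_0\rho_s\le\lambda^2\le1$, and take $\gamma=C_1\lambda$ and $\mu=C_1\lambda^2$. Then, on an event of probability at least $1-\eta$ which does not depend on $m$,
\[
\|m-\widehat f\|_n^2\le C_2\inf_{f\in\cF_s}\big\{\|m-f\|_n^2+s\lambda^2\big\},
\]
and $\|\widehat f-f\|_2^2\le C_2s\lambda^2$ for every $f\in\cF_s$ such that $\|m-f\|_n^2\le s\lambda^2$.
\end{theo}

\begin{theo}\label{lower}
Let $d>q\ge2$, $s\le\sqrt d$ and $\rho_s\le1$. There is a constant $c>0$ such that the following holds for every estimator $\widehat m$.
\begin{itemize}
\item[(a)] For some $m\in\cF_s$, we have $\|m-\widehat m\|_2^2\ge c\,s\rho_s^-$ with probability at least $1/2$.
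\item[(b)] For every $A\ge1$ there is $m\in\cH$ such that, with probability at least $1/2$,
\[
\|m-\widehat m\|_2^2\ge A\inf_{f\in\cF_s}\Big\{\|m-f\|_n^2+\|m-f\|_2^2\Big\}+\frac{c\,s\rho_s}{\log^{2\alpha}(eA)} .
\]
\end{itemize}
\end{theo}

Some comments are in order.
\begin{itemize}
\item By part (b), the remainder in Theorem~\ref{oracle} has the optimal order, whatever fixed constant is allowed in front of the approximation error.
\item The last term of $\rho_s$ does not vanish with $\sigma$. Hence an $L^2$ bound whose remainder is proportional to $\sigma^2$, as stated in \cite{HT}, cannot hold uniformly as $\sigma\to0$.
\item At $\sigma=1$, and up to logarithms, the last term dominates only when $s\rho_s$ exceeds $1$. This explains why it plays no role in the usual theory.
\item If $\cS=\{s\}$, then $\widetilde f$ is the least-squares estimator on $\cF_s$ and does not use $\sigma$. Otherwise the penalty depends on $\sigma$. The tuning of $\widehat f$ depends on both $s$ and $\sigma$.
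\item For $\sigma=0$, $m\in\cF_s$ and fixed $s$ and $d$, Inequality~\eqref{sobol} bounds the total error on the Sobol indices by $O((n^{-1}\log^{q-1}n)^{\alpha})$. This is faster than the Monte Carlo rate $n^{-1/2}$. We do not claim that it is optimal for the indices.
\end{itemize}

\subsection{Rate of convergence}

Let $r(\cF_s)$ be the infimum of the numbers $r$ for which some estimator satisfies $\|m-\widehat m\|_2^2\le r$ with probability at least $3/4$, for every $m\in\cF_s$. Theorem~\ref{oracle} with $\eta=1/4$ and Theorem~\ref{lower}(a) give the following.

\begin{corr}\label{minimax}
If $d>q\ge2$, $s\le\sqrt d$ and $C_0\rho_s\le1$, then
\[
c\,s\rho_s^-\le r(\cF_s)\le C_2\,s\rho_s .
\]
\end{corr}

The two bounds have the same order when $\log d=O(\log^{q-1}(e+n/s))$. In general their ratio is $O((\log\log(8d))^{2\alpha})$, and we do not close this gap. Additive models behave differently.

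\begin{theo}\label{additive}
Let $q=1$. There is a constant $C_0$ such that, if $\log d\le s\le\sqrt d$, $\sigma^2\log(ed)\le n$ and $n\ge C_0s\log d\,\log\log(8d)$, then $r(\cF_s)$ lies between two constant multiples of
\[
s\Big\{\Big(\frac{\sigma^2}n\Big)^{\frac{2\alpha}{2\alpha+1}}+\frac{\sigma^2\log d}n+\Big(\frac sn\Big)^{2\alpha}\Big\}.
\]
\end{theo}

Thus, under these conditions, a deterministic additive code is recovered at the rate $s(s/n)^{2\alpha}$, whatever the value of $d$. By Theorem~\ref{lower}(a), allowing pairwise interactions multiplies this rate by at least a constant times $(\log d/\log\log(8d))^{2\alpha}$. The reason is that all the interactions may share one variable and vanish outside a short range of its values. Only the runs that fall in this range help to select the other variables.

\section{Sketch of proof of Theorems \ref{oracle} and \ref{convex}}\label{sketch}

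Without noise, everything rests on comparing $\|g\|_2$ with $\|g\|_n$, where $g$ is the difference of two metamodels. For $M\ge1$ we put
\[
K=M\log^{q-1}(eM).
\]
This is the effective dimension of one interaction at accuracy $M^{-\alpha}$.

\begin{prop}\label{sampling}
Let $q\ge2$. There is a constant $C_*$ such that, if $M\ge1$ and $n\ge C_*s(K+M\log d)$, then with probability at least $1-\eta2^{-s}$ every $g\in\cH$ with $|S_g|\le s$ satisfies
\begin{equation}\label{samp}
\|g\|_2^2\le64\|g\|_n^2+M^{-2\alpha}\sum_{v\in\cP}\|g_v\|_{\cH_v}^2 .
\end{equation}
\end{prop}

A matrix Chernoff bound and a union bound over supports would require $n$ of order $sK(\log(sK)+s\log d)$. In Proposition~\ref{sampling} the dimension $sK$ carries no extra factor, and the cost of selection is added to it.

The difficulty is that $g$ may be concentrated on small sets, at many different heights. We first show that most of each level set of $g$ lies in a set that is described by a short list of boxes. This step uses the decomposition of Chang and Fefferman \cite{CF} and the selection of boxes of C\'ordoba and Fefferman \cite{CoF}, with constants free of $d$.

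We then approximate $g$ by perceptron updates at the sample points lying in these sets. Since the sets are small, each update is cheap to encode. One run of the perceptron serves all heights, from the top down, so that their costs can be summed. The use of mistake bounds to build covers appears in Zhang \cite{Zhang}, and a summation over heights of a similar kind in Haviv and Regev \cite{HR}. The double sample argument of \cite{VC} concludes the proof.

For Theorem~\ref{convex}, Inequality~\eqref{samp} is extended to non-sparse functions by the transfer argument of Oliveira \cite{Oliveira}.

\section{Proofs}\label{proofs}

The letters $C$ and $c$ denote positive constants that may change from line to line. We write $P$ for the uniform law on $[0,1)^d$ and $V_n(g)=n^{-1}\sum_i\varepsilon_ig(X_i)$.

A \emph{box} $R$ is given by a set $v(R)\in\cP\cup\{\emptyset\}$ and by half-open dyadic intervals $I_a\subset[0,1)$, $a\in v(R)$. As a set, it is $\{x:x_a\in I_a\text{ for }a\in v(R)\}$. Let $h_I$ be the $L^2$-normalised Haar function of $I$, and let $h_R=\prod_{a\in v(R)}h_{I_a}(x_a)$. The $h_R$ are orthonormal, and $h_R^2=\one_R/P(R)$. Each $g\in\cH$ has an expansion $g=\sum_Rc_Rh_R$, in which the boxes with $v(R)=v$ make up $g_v$.

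Fix $\beta$ with $1/2<\beta<\min(\alpha,1)$, and put
\[
[g]_M^2=\sum_R\big(1+(MP(R))^{-2\beta}\big)c_R^2 .
\]
For $S\subset\cP$, let $\cD_S$ be the Hilbert space with this norm spanned by the $h_R$ with $v(R)\in S\cup\{\emptyset\}$. Its kernel is
\[
\kappa_S(x,x')=\sum_{v(R)\in S\cup\{\emptyset\}}\frac{h_R(x)h_R(x')}{1+(MP(R))^{-2\beta}} .
\]
Let $\cM\phi(x)$ be the supremum of the averages of $|\phi|$ over the boxes containing $x$. To a finite list $\Lambda$ of boxes, with union $U$, we associate the set $\Omega(\Lambda)=\{\cM\one_U>1/2\}$. Finally, note that at most $(d+1)^{qs}$ sets $S\subset\cP$ satisfy $|S|\le s$.

\subsection{Intermediate lemmas}

The following lemmas are proved in Section~\ref{lemmas}. In all of them $M\ge1$.

\begin{lem}\label{haar}
For every $g\in\cH$,
\[
[g]_M^2\le C\Big(\|g\|_2^2+M^{-2\alpha}\sum_v\|g_v\|_{\cH_v}^2\Big),
\]
and the Haar series of $g$ converges to $g$ at every point of $[0,1)^d$. If $|S|\le s$, then $\kappa_S(x,x)\le CsK$ for all $x$.
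\end{lem}

\begin{lem}\label{choice}
Let $C_0\ge1$, $C_0\rho_s\le\lambda^2\le1$ and $M=\lambda^{-1/\alpha}$. Then $M\le n$, and
\[
\sigma^2(K+\log d)\le2^qn\lambda^2,\qquad s(K+M\log d)\le2^qC_0^{-1/(2\alpha)}n .
\]
\end{lem}

\begin{lem}\label{noise}
With probability at least $1-\eta2^{-s}$, every $g\in\cH$ with $|S_g|\le s$ satisfies
\[
|V_n(g)|\le C\sqrt{s(K+\log d)/n}\ \big(\|g\|_n+[g]_M\big).
\]
\end{lem}

\begin{lem}\label{upper}
There is a constant $C$ such that, if $n\ge CK\log(eMd)$, then with probability at least $1-\eta$ we have $\|g_v\|_n\le2[g_v]_M$ for all $v\in\cP$ and $g_v\in\cH_v$.
\end{lem}

\begin{lem}\label{local}
For $\delta\in(0,1)$ there are $B\ge1$ and $C_\delta$, depending only on $\delta$ and $q$, with the following property. Let $\cT$ be the set of integer powers of $2$ in $[1/B,(2B^3M)^{1/2}]$. If $g\in\cH$ and $[g]_M\le1$, then for each $t\in\cT$ there is a list $\Lambda_t$ of $p_t$ boxes, each of volume at least $1/(BM)$, such that the sets $\Omega_t=\Omega(\Lambda_t)$ satisfy
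\begin{gather}
\sum_{t\in\cT}t^2P(\Omega_t)\le C_\delta,\qquad\sum_{t\in\cT}t^2p_t\le C_\delta M,\label{cost}\\
\|g\|_2^2\le3\sum_{t\in\cT}t^2P\big(\Omega_t\cap\{|g|>t\}\big)+\delta .\label{mass}
\end{gather}
\end{lem}

\subsection{Proof of Theorem \ref{oracle}}

For each $s\in\cS$, apply Proposition~\ref{sampling} and Lemma~\ref{noise} with sparsity $2s$ and $M=(C_0\rho_s)^{-1/(2\alpha)}$. Lemma~\ref{choice} allows this once $C_0$ is large enough, and we fix such a $C_0$. The total failure probability is at most $2\eta\sum_{s\ge1}4^{-s}<\eta$.

Let $s\in\cS$ and $f\in\cF_s$. Put $g=\widetilde f-f$, $\Delta=\|m-f\|_n$, $\bar s=\max(s,\widetilde s)$ and $r^2=\bar s\rho_{\bar s}$. The function $g$ has at most $2\bar s$ terms, each of RKHS norm at most $2$. Using the events attached to $\bar s$, together with Lemmas~\ref{haar} and~\ref{choice}, we get
\begin{equation}\label{two}
\|g\|_2^2\le64\|g\|_n^2+8C_0r^2,\qquad\sigma|V_n(g)|\le Cr(\|g\|_n+r).
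\end{equation}
Definition~\eqref{ls} gives
\[
\|g\|_n^2+C_1\widetilde s\rho_{\widetilde s}\le2\Delta\|g\|_n+2\sigma V_n(g)+C_1s\rho_s .
\]
Hence
\[
\tfrac12\|g\|_n^2+C_1\widetilde s\rho_{\widetilde s}\le4\Delta^2+C'r^2+C_1s\rho_s,
\]
where $C'$ does not depend on $C_1$. Since $r^2\le s\rho_s+\widetilde s\rho_{\widetilde s}$, the choice $C_1=C'+1$ yields $\|g\|_n^2+r^2\le C(\Delta^2+s\rho_s)$. By \eqref{two} the same bound holds for $\|g\|_2^2$. We conclude with $\|m-\widetilde f\|_2\le\|m-f\|_2+\|g\|_2$. \fin

\subsection{Proof of Theorem \ref{convex}}

Let $M=\lambda^{-1/\alpha}$, and let $\Gamma\ge1$ be an integer to be chosen. We use Proposition~\ref{sampling} with sparsity $\Gamma s$, Lemma~\ref{noise} with sparsity $1$, and Lemma~\ref{upper}, each with $\eta/3$ in place of $\eta$. Since $\log(eMd)\le2s$, Lemma~\ref{choice} shows that their conditions hold if $C_0$ is large enough in terms of $\Gamma$. The constants below depend neither on $\Gamma$ nor on $C_0$.

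Let $f\in\cF_s$, $g=\widehat f-f$ and $\Delta=\|m-f\|_n$. Put
\[
a_v=\|g_v\|_2+\lambda\|g_v\|_{\cH_v},\qquad b_v=\|g_v\|_n+\lambda\|g_v\|_{\cH_v},\qquad A=\sum_va_v .
\]
Inequality~\eqref{samp} gives $a_v\le8b_v$. Lemmas~\ref{haar} and~\ref{upper} give $b_v\le Ca_v$.

\medskip\noindent\underline{Step 1: the basic inequality.}
Apply Lemma~\ref{noise} to $g_0$ and to each $g_v$. By Lemma~\ref{choice},
\[
\sigma|V_n(g)|\le C'\lambda\Big(\|g\|_2+\sum_vb_v\Big).
\]
Definition~\eqref{rgs} and the triangle inequality give
\[
\|g\|_n^2\le2\Delta\|g\|_n+2\sigma V_n(g)+C_1\lambda\Big(2\sum_{v\in S_f}b_v-\sum_{v\in\cP}b_v\Big).
\]
By orthogonality, $\sum_{v\in S_f}a_v\le\sqrt s\|g\|_2+2s\lambda$. Taking $C_1=4C'$, we obtain
\begin{equation}\label{basic}
\|g\|_n^2+\lambda A\le C\big(\Delta^2+\lambda\sqrt s\,\|g\|_2+s\lambda^2\big).
\end{equation}

\noindent\underline{Step 2: comparison of the norms.}
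Suppose that $A>0$. Draw $v_1,\dots,v_{\Gamma s}$ independently, with probabilities $a_v/A$, and let
\[
g'=g_0+\frac A{\Gamma s}\sum_{j=1}^{\Gamma s}\frac{g_{v_j}}{a_{v_j}} .
\]
The mean of $g'$ is $g$. For any Hilbertian seminorm we therefore have
\[
\|g\|^2\le\E\|g'\|^2\le\|g\|^2+\frac{A^2}{\Gamma s}\max_{v\in S_g}\frac{\|g_v\|^2}{a_v^2}.
\]
Apply \eqref{samp} to $g'$ and take the expectation. Since $\|g_v\|_{\cH_v}\le2$, we have $\lambda^2\sum_v\|g_v\|_{\cH_v}^2\le2\lambda A$, and so
\begin{equation}\label{transfer}
\|g\|_2^2\le64\|g\|_n^2+2\lambda A+CA^2/(\Gamma s).
\end{equation}
This is also true if $A=0$, because $g$ is then constant.

\medskip\noindent\underline{Step 3: conclusion.}
Suppose first that $\Delta^2\le\lambda\sqrt s\|g\|_2+s\lambda^2$, which holds in particular if $\Delta^2\le s\lambda^2$. Then \eqref{basic} and \eqref{transfer} give
\[
\|g\|_2^2\le C\lambda\sqrt s\,\big(\|g\|_2+\lambda\sqrt s\big)+\frac C\Gamma\big(\|g\|_2^2+s\lambda^2\big).
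\]
Fix $\Gamma\ge2C$. It follows that $\|g\|_2^2\le Cs\lambda^2$, and then $\|g\|_n^2\le Cs\lambda^2$ by \eqref{basic}. In the other case, \eqref{basic} gives $\|g\|_n^2\le C\Delta^2$. Both assertions of the theorem follow. \fin

\subsection{Proof of Proposition \ref{sampling}}

Let $\delta\in(0,1)$ and $\vartheta\in(0,1/2)$ be constants to be chosen, and take $B$ and $\cT$ from Lemma~\ref{local}. Let $N=CsK$ be the bound on $\kappa_S(x,x)$ from Lemma~\ref{haar}, and let $z=s+\log(4/\eta)$. All lists below consist of boxes of volume at least $1/(BM)$. As sets, there are at most $Q=(2BMd)^q$ such boxes, so that $\sum_\Lambda(2Q)^{-p(\Lambda)}\le2$, where $p(\Lambda)$ is the length of $\Lambda$.

Let $Z_i^+,Z_i^-$, $i\le n$, be independent uniform points, and let $\xi_i$ be independent uniform signs. We realise the sample as $X_i=Z_i^{\xi_i}$ and an independent copy as $X'_i=Z_i^{-\xi_i}$.

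\medskip\noindent\underline{Step 1: two events.}
Let $\nu(\Lambda)$ be the number of points $Z_i^\pm$ in $\Omega(\Lambda)$. We have $\E e^{\nu(\Lambda)}\le e^{4nP(\Omega(\Lambda))}$. Hence, with probability at least $1-e^{-z}$,
\begin{equation}\label{count}
\nu(\Lambda)\le4nP(\Omega(\Lambda))+p(\Lambda)\log(2Q)+\log2+z\quad\text{for all lists }\Lambda .
\end{equation}

Given the points $Z_i^\pm$, a \emph{code} consists of a height $t\in\cT$, a set $S\subset\cP$ with $|S|\le s$, and two objects for each $u\in\cT$ with $u\ge t$. The first is a list $\Lambda_u$. The second is a finite multiset $E_u$, of size $k_u$, made of pairs $(\epsilon,Z)$, where $\epsilon=\pm1$ and $Z$ is one of the points $Z_i^\pm$ lying in $\Omega(\Lambda_u)$. The code determines a function and a set of points,
\[
\pi=\sum_{u\ge t}\frac u{4N}\sum_{(\epsilon,Z)\in E_u}\epsilon\,\kappa_S(Z,\cdot),\qquad
D=\big\{Z_i^\pm\in\Omega(\Lambda_t):|\pi(Z_i^\pm)|>3t/4\big\}.
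\]
We define its length by
\[
\ell=qs\log(d+1)+\sum_{u\ge t}\Big(\log4+p(\Lambda_u)\log(2Q)+4\vartheta\nu(\Lambda_u)+k_u\log\frac1\vartheta\Big).
\]
The sum of $\vartheta^{k}$ over the multisets drawn from $2\nu$ items, $k$ being their size, is $(1-\vartheta)^{-2\nu}\le e^{4\vartheta\nu}$. When $e^{-\ell}$ is summed over the codes with given $t$ and $S$, each $u\ge t$ thus contributes a factor at most $1/2$. Consequently the sum of $e^{-\ell}$ over all codes is at most $1$.

Let $a$ and $a'$ be the numbers of points $X_i$ and $X_i'$ in $D$. Conditionally on the $Z_i^\pm$, we have $\E e^{(a'-2a)/3}\le1$, because each pair contributes one of the factors $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2<1$. Hence, with probability at least $1-e^{-z}$,
\begin{equation}\label{swap}
a'\le2a+3(\ell+z)\quad\text{for all codes.}
\end{equation}

\noindent\underline{Step 2: coding a function.}
Let $g\in\cH$ satisfy $|S_g|\le s$ and $[g]_M\le1$. Put $S=S_g$, and take the lists $\Lambda_t$ of Lemma~\ref{local}. Start from $\pi=0$ and go through $t\in\cT$ in decreasing order. As long as one of the $2n$ points $Z$ lies in $\Omega_t$ and satisfies $|g(Z)-\pi(Z)|>t/4$, replace $\pi$ by
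\[
\pi+\epsilon\frac t{4N}\kappa_S(Z,\cdot),\qquad\epsilon=\operatorname{sign}(g(Z)-\pi(Z)).
\]
By the reproducing property, such an update decreases $[g-\pi]_M^2$ by at least
\[
2\cdot\frac t{4N}\cdot\frac t4-\Big(\frac t{4N}\Big)^2N=\frac{t^2}{16N}.
\]
The numbers $k_t$ of updates therefore satisfy
\begin{equation}\label{updates}
\sum_{t\in\cT}t^2k_t\le16N .
\end{equation}
When the height $t$ is completed, the updates made so far form a code, whose length we denote by $\ell_t$. Its set $D$ contains every point $Z_i^\pm$ of $\Omega_t\cap\{|g|>t\}$, and it is contained in $\{|g|>t/2\}$.

\medskip\noindent\underline{Step 3: summing over the heights.}
Assume \eqref{count} and \eqref{swap}. We have $\sum_{t\le u}t^2\le\frac43u^2$ and $\sum_{t\in\cT}t^2\le3B^3M$. Thus \eqref{cost}, \eqref{count} and \eqref{updates} give
\[
3\sum_{t\in\cT}t^2(\ell_t+z)\le C_\delta'\big(Ms\log d+M\log(eM)+Mz+\vartheta n\big)+64N\log\frac1\vartheta ,
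\]
where $C'_\delta$ does not depend on $\vartheta$. Since $q\ge2$, we have $M\log(eM)\le K$. Choose first $\vartheta$ small and then $C_*$ large, so that the right side is at most $\delta n$.

Let $\phi_g=\sum_{t\in\cT}t^2\one_{\Omega_t\cap\{|g|>t\}}$. Multiplying \eqref{swap} by $t^2/n$ and summing, we obtain
\begin{equation}\label{ghost}
\frac1n\sum_i\phi_g(X'_i)\le\frac2n\sum_i\sum_{t<2|g(X_i)|}t^2+\delta\le\frac{32}3\|g\|_n^2+\delta .
\end{equation}

\noindent\underline{Step 4: removing the second sample.}
Let $\mathcal B$ be the event that some $g$ as in Step 2 satisfies $\|g\|_2^2>32\|g\|_n^2+7\delta$. It depends on the $X_i$ only. Fix a sample in $\mathcal B$ and such a $g$. By \eqref{mass}, $\int\phi_g\,dP>\frac{32}3\|g\|_n^2+2\delta$.

Since $0\le\phi_g\le\min(\frac43g^2,3B^3M)$, the variance of $\phi_g(X'_1)$ is at most $4B^3M$. If $C_*$ is large enough, Chebyshev's inequality shows that \eqref{ghost} fails with conditional probability at least $1/2$. Then \eqref{count} or \eqref{swap} fails too. The probability of $\mathcal B$ is therefore at most $4e^{-z}\le\eta2^{-s}$.

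Outside $\mathcal B$, homogeneity gives $\|g\|_2^2\le32\|g\|_n^2+7\delta[g]_M^2$ whenever $|S_g|\le s$. Taking $\delta=1/(14C)$, where $C\ge1$ is the constant of Lemma~\ref{haar}, we get \eqref{samp}. \fin

\subsection{Proof of Theorem \ref{lower}}

The condition $\rho_s\le1$ implies that $s$, $s\log d$, $\sigma^2$ and $\sigma^2\log d$ are at most $n$. We split the last term of $\rho_s$ into its two parts. It suffices to obtain each of the four resulting terms separately.

In each step we put a prior on $m$ and bound the average probability of a small error. We use Fano's inequality in the following form. Suppose that an event has probability at most $p$ when the parameter and the data are made independent. Then its true probability is at most $(\mathcal I+\log2)/\log(1/p)$, where $\mathcal I$ is their mutual information. In Model~\eqref{model}, $\mathcal I\le n\E\|m\|_2^2/(2\sigma^2)$. Steps 1 and 3 are needed only if $\sigma>0$. In Steps 1 to 3 we have $m\in\cF_s$, so that they serve for both (a) and (b).

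\medskip\noindent\underline{Step 1: smoothing the noise.}
The eigenvalues of $k_0$ are of order $\ell^{-2\alpha}$ \cite{Triebel}. The number of $q$-tuples of positive integers with product at most $u$ is of order $u\log^{q-1}(eu)$. Hence, for $|v|=q$, the $J$th eigenvalue of the kernel of $\cH_v$ is at least
\[
w_J=c_1\big(J^{-1}\log^{q-1}(eJ)\big)^{2\alpha}.
\]
Fix $s$ groups of size $q$, and let $\zeta_{v,j}$ be their orthonormal eigenfunctions. With $N=sJ$, let $\theta$ be uniform on $[-1,1]^N$, and put
\[
m=(w_J/J)^{1/2}\sum_v\sum_{j\le J}\theta_{v,j}\zeta_{v,j}\in\cF_s .
\]
By projection, $\widehat m$ defines an estimator $\widehat\theta$. For $c_2\in(0,1/3)$, the inequality $\|m-\widehat m\|_2^2\le c_2^2sw_J$ implies
\begin{equation}\label{close}
|\theta-\widehat\theta|\le c_2\sqrt N .
\end{equation}
A ball of radius $r$ in $\R^k$ has volume at most $(2\pi er^2/k)^{k/2}$. A fixed ball of radius $c_2\sqrt N$ therefore has prior probability at most $(3c_2)^N$.

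Take the smallest $J$ such that $w_J/J\le\sigma^2/n$. Then $\mathcal I\le N/2$, so \eqref{close} has probability at most $1/2$ if $c_2$ is small. If $J=1$, then $w_J=c_1$. Otherwise $w_J/J$ is of order $\sigma^2/n$, and $\log(eJ)$ is of order $\log(e+n/\sigma^2)$. In both cases $w_J$ is at least a constant times the first term of $\rho_s$.

\medskip\noindent\underline{Step 2: counting dimensions.}
Use the same prior with $J=\lceil2n/s\rceil$, so that $2n\le N\le3n$. Given the $X_i$ and the $\varepsilon_i$, the data depend on $\theta$ only through its projection on a subspace of dimension $n$. This projection lies in a ball of radius $\sqrt N$. In each fibre, \eqref{close} confines $\theta$ to a ball of radius $c_2\sqrt N$ and dimension $N-n$.

The set of $\theta$ satisfying \eqref{close} thus has volume at most $(6\pi ec_2)^{N/2}$. This is less than half the volume of the cube if $c_2$ is small. Here $w_J$ is of order $(n^{-1}s\log^{q-1}(e+n/s))^{2\alpha}$, as required.

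\medskip
If $d$ is bounded by a constant, the two terms already obtained dominate the other two. From now on we assume that $d$ is larger than a suitable constant.

\medskip\noindent\underline{Step 3: selection in noise.}
Choose $s$ disjoint subsets of $\{2,\dots,d\}$, each with at least $d^{1/3}$ elements. Draw one index $a_j$ uniformly in each of them, independently. Let $(e_b)_{b\ge2}$ be orthogonal functions with common norm $\delta$, and let $m_a=\sum_je_{a_j}$. If $a$ and $a'$ differ in $k$ places, then $\|m_a-m_{a'}\|_2^2=2k\delta^2$. For a fixed function $h$, any two values of $a$ with $\|h-m_a\|_2^2<s\delta^2/4$ thus agree in more than $s/2$ places. Hence
\begin{equation}\label{pack}
\Pr\big(\|h-m_a\|_2^2<s\delta^2/4\big)\le2^sd^{-s/6}\le d^{-s/12}.
\end{equation}
Let $\varphi(x)=\sqrt2\cos(2\pi x)$. Take $m=m_a$ with $e_b=\delta\varphi(x_b)$ and $\delta^2=c_3\sigma^2\log d/n$. Then $\mathcal I\le c_3s\log d/2$. If $c_3$ is small, then $m\in\cF_s$, and Fano's inequality shows that the error is at least $s\delta^2/4$ with probability at least $1/2$.

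\medskip\noindent\underline{Step 4: selection inside a strip.}
Let $\psi$ be a smooth centred function with compact support in $(0,1)$ and $\|\psi\|_2=1$. For $w\in(0,1]$, let $u(x)=w^{\alpha-1/2}\psi(x/w)$. Then $\|u\|_2^2=w^{2\alpha}$ and $\|u\|_{\cH_0}\le C$. Let $D$ be the smallest even integer larger than $2^{14}\log^4d$, and let
\[
\Psi(x)=\big(\sqrt2\cos2\pi\ell x,\ \sqrt2\sin2\pi\ell x\big)_{2\le\ell\le D/2+1}\in\R^D,
\]
so that $|\Psi(x)|^2=D$. Take $a$ as in Step 3, and independent standard Gaussian vectors $\chi_1,\dots,\chi_s$ in $\R^D$. For $\tau\in(0,1]$, put
\[
y(x)=\sum_{j=1}^s\Big(\varphi(x_{a_j})+\frac\tau{\sqrt D}\langle\chi_j,\Psi(x_{a_j})\rangle\Big),\qquad
m(x)=c_4u(x_1)y(x),\qquad w=\frac{s\log d}{480\,n\log(2e^{20}/\tau)} .
\]
The functions $e_b=c_4u(x_1)\varphi(x_b)$ are orthogonal with norm $\delta=c_4w^\alpha$. If $\Pi$ is the orthogonal projection on their span, then $\Pi m=m_a$. We take $c_4$ small enough for $m_a$ to be in $\cF_s$.

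Let $k$ be the number of sample points whose first coordinate is less than $w$, and let $\mathbf y\in\R^k$ be the vector of the values of $y$ at these points. The data are a function of $\mathbf y$, the $X_i$ and the $\varepsilon_i$. Given $a$ and the $X_i$, the vector $\mathbf y$ is Gaussian with covariance $\tau^2D^{-1}\sum_jG_j$, where $G_j$ is the Gram matrix of the $k$ vectors $\Psi(X_{i,a_j})$. Consider the event
\[
\mathcal G=\Big\{k\le20nw,\quad|\mathbf y|^2\le40sk,\quad\sum_jG_j\succeq\frac{sD}4I\Big\}.
\]
By Markov's inequality, each of the first two conditions fails with probability at most $1/20$. Step 5 shows that, when the first holds, the third fails with probability at most $1/20$.

On $\mathcal G$, the conditional density of $\mathbf y$ is at most $(\pi\tau^2s/2)^{-k/2}$, while the density of $\mathcal N(0,sI)$ at $\mathbf y$ is at least $(2\pi s)^{-k/2}e^{-20k}$. Their ratio is at most
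\[
(2e^{20}/\tau)^{k}\le d^{s/24}.
\]
If $\mathbf y$ were drawn from $\mathcal N(0,sI)$, the data would be independent of $a$. Hence \eqref{pack} gives
\[
\Pr\big(\|m-\widehat m\|_2^2<s\delta^2/4\big)\le\Pr\big(\|m_a-\Pi\widehat m\|_2^2<s\delta^2/4\big)\le\frac3{20}+d^{s/24-s/12}\le\frac14 .
\]
Moreover $\max_j|\chi_j|^2\le4D$, except with probability at most $se^{-D/2}\le1/20$. We can therefore fix $a$ and $\chi$ such that $\max_j|\chi_j|^2\le4D$ and
\begin{equation}\label{hub}
\Pr\big(\|m-\widehat m\|_2^2\ge s\delta^2/4\big)\ge0.7 .
\end{equation}

For (a), take $\tau=D^{-\alpha}$. The function $m$ has $s$ terms, indexed by the groups $\{1,a_j\}$, and their RKHS norms are at most $Cc_4(1+\tau D^\alpha)$. So $m\in\cF_s$ if $c_4$ is small, and $w$ is of order $s\log d/(n\log\log(8d))$.

For (b), take $\tau^2=1/(672A)$. Then $\|m-m_a\|_2^2\le4\tau^2s\delta^2$. By Markov's inequality, with probability at least $19/20$,
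\[
A\big(\|m-m_a\|_n^2+\|m-m_a\|_2^2\big)\le84A\tau^2s\delta^2=s\delta^2/8 .
\]
Since $m_a\in\cF_s$ and $w$ is of order $s\log d/(n\log(eA))$, part (b) follows from \eqref{hub}.

\medskip\noindent\underline{Step 5: the Gram matrices.}
Condition on $a$ and on the first coordinates, with $1\le k\le20nw\le s\log d$. The $G_j$ are independent. They have mean $DI$ and constant diagonal $D$, and their other entries have variance $D$.

If $s\le128\log^2d$, the expected squared Frobenius norm of $\sum_jG_j-sDI$ is at most $k^2sD\le(sD/2)^2/20$. Markov's inequality then suffices.

If $s>128\log^2d$, we use the matrix Chernoff bounds \cite[Theorem 5.1.1]{Tropp}. Let $W$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $L$, and let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\E W$. Then
\[
\Pr(\|W\|\ge T)\le pe^{-T/L}\ \text{ for }T\ge e^2\mu_+,\qquad\Pr(\lambda_{\min}(W)\le\mu_-/2)\le pe^{-\mu_-/(8L)} .
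\]
The norm of $G_j$ is that of $\sum_i\Psi(X_{i,a_j})\Psi(X_{i,a_j})^\top$. By the first bound, it exceeds $T=e^2k+D\log(2kD)$ with probability at most $1/(2k)$. Since $\|G_j\|\le kD$ always, the matrix $G_j\one_{\{\|G_j\|\le T\}}$ has mean at least $(D/2)I$. For $d$ large, $T\le sD/(32\log d)$. By the second bound, the third condition in $\mathcal G$ fails with probability at most $ke^{-sD/(16T)}\le k/d^2\le1/20$. \fin

\subsection{Proof of Theorem \ref{additive}}

Steps 1 to 3 of the previous proof remain valid for $q=1$, and they give the lower bound. For the upper bound we estimate successive residuals on fresh parts of the sample, as in the multilevel method of Krieg \cite{Krieg}, and we threshold after each stage.

We use the estimator of Lugosi and Mendelson \cite{LM}. Let $\delta\in(0,1)$ and $L=\log(2/\delta)$. From $\nu\ge CL$ independent copies of a random vector with covariance $\Sigma$, it estimates the mean with squared error at most $C(\tr\Sigma+L\|\Sigma\|)/\nu$, with probability at least $1-\delta$.

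\medskip\noindent\underline{One stage.}
Let $\Pi_J$ be the orthogonal projection on the centred functions that are polynomial of degree less than $\lceil\alpha\rceil$ on each of $J$ equal intervals. Let $\Phi$ be the vector of an orthonormal basis of this space. Then $|\Phi(x)|^2\le CJ$ and $\|h-\Pi_Jh\|_2\le CJ^{-\alpha}\|h\|_{\cH_0}$.

Let $f$ be the current additive estimator, $r=m-f$ and $E=\|r\|_2^2$. From $\nu$ new observations, estimate the mean of $Y-f(X)$ and, for each $a\le d$, the mean of $(Y-f(X))\Phi(X_a)$. These means are $r_0$ and the coordinates of $\Pi_Jr_a$. By independence of the inputs, the covariance of the $a$th vector satisfies
\[
\tr\Sigma_a\le CJ(E+\sigma^2),\qquad\|\Sigma_a\|\le C\big(E+\sigma^2+J\|r_a\|_2^2\big).
\]
Adding back $f_0$ and $\Pi_Jf_a$, we get estimates $h_0$ of $m_0$ and $h_a$ of $\Pi_Jm_a$. The new estimator is the sum of $h_0$ and of the $s$ functions $h_a$ of largest norm.

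Let $U$ be the union of the selected indices and of the active indices of $m$. The selected part is a best $s$-term approximation of $(h_a)_{a\in U}$. Its squared distance to $(\Pi_Jm_a)_a$ is therefore at most $4\sum_{a\in U}\|h_a-\Pi_Jm_a\|_2^2$. Since $|U|\le2s$, the new squared error satisfies, with probability at least $1-(d+1)\delta$,
\begin{equation}\label{stage}
E'\le C\,\frac{sJ+sL+JL}\nu\,E+C\,\frac{\sigma^2s(J+L)}\nu+CsJ^{-2\alpha}.
\end{equation}

\noindent\underline{Iteration.}
Let $J=\lfloor\min\{c_5n/s,(n/\sigma^2)^{1/(2\alpha+1)}\}\rfloor$ and $k_*=\lceil\log_2J\rceil$. Start from the mean of $\lfloor n/4\rfloor$ responses. Since $\sigma^2\le n$, its squared error $E_{k_*+1}$ is at most $Cs$ with probability at least $7/8$. Then run the stages $k=k_*,\dots,0$, with
\[
J_k=\lceil2^{-k}J\rceil,\qquad\delta_k=\frac{2^{-k}}{16(d+1)},\qquad L_k=\log\frac2{\delta_k},\qquad\nu_k=\Big\lceil\frac{(k+1)n}{2^{k+4}}+C_3sL_k\Big\rceil .
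\]
The stages fail with total probability at most $1/8$. We have $J_k\le2^{1-k}J$ and $L_k\le C(\log d+k)\le Cs(k+1)$. So if $c_5$ is small and $C_3$ is large, the coefficient of $E$ in \eqref{stage} is at most $4^{-\alpha-1}$.

If $C_0$ is large enough, then $J\ge1$ and
\[
\sum_k\nu_k\le\frac n4+Cs\log\frac{en}s\Big(\log d+\log\frac{en}s\Big)\le\frac{3n}4,
\]
by the assumption on $n$. There are thus enough observations. With $\rho=J^{-2\alpha}+\sigma^2(J+\log d)/n$, Inequality~\eqref{stage} becomes
\[
E_k\le4^{-\alpha-1}E_{k+1}+C4^{\alpha k}s\rho .
\]
Since $4^{-\alpha k_*}\le J^{-2\alpha}$, it follows that $E_0\le Cs\rho$. By the choice of $J$, this is the announced bound. \fin

\subsection{Proofs of the intermediate lemmas}\label{lemmas}

\subsubsection{Proof of Lemma \ref{haar}}

Let $(\omega_\ell,\zeta_\ell)$ be the eigenvalues and eigenfunctions of $k_0$, and let $\theta=\beta/\alpha$. For $f\in\cH_0$,
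\[
\sum_I|I|^{-2\beta}\langle f,h_I\rangle^2\le C\iint\frac{|f(x)-f(x')|^2}{|x-x'|^{1+2\beta}}\,dx\,dx'\le C\sum_\ell\omega_\ell^{-\theta}\langle f,\zeta_\ell\rangle^2 .
\]The first inequality follows by summing the bounds $\langle f,h_I\rangle^2\le(2|I|)^{-1}\iint_{I^2}|f(x)-f(x')|^2$. For the second, the last sum is the squared norm of the interpolation space of order $\theta$ between the centred functions of $L^2$ and $\cH_0$. This space embeds in $[L^2,W_2^\alpha]_\theta=W_2^\beta$; see \cite{Triebel}.

An inequality between Hilbert norms passes to tensor products. For every eigenvalue $\omega$ of the kernel of $\cH_v$, we have $M^{-2\beta}\omega^{-\theta}\le1+M^{-2\alpha}/\omega$. Summing over $v$ gives the bound on $[g]_M$.

For a given $v$, at most $(j+1)^{q-1}$ boxes of volume $2^{-j}$ contain $x$. Since $2\beta>1$,
\[
\kappa_S(x,x)\le1+s\sum_{j\ge0}\frac{(j+1)^{q-1}2^j}{1+(2^j/M)^{2\beta}}\le CsK .
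\]
By the Cauchy--Schwarz inequality the Haar series converges absolutely at each point. Its sum is $g$, because $g$ is continuous. \fin

\subsubsection{Proof of Lemma \ref{choice}}

The last term of $\rho_s$ gives
\[
sM\big(\log^{q-1}(e+n/s)+\log d\big)\le C_0^{-1/(2\alpha)}n .
\]
In particular $M\le n/s$, so $\log(eM)\le2\log(e+n/s)$, and the second inequality follows.

If $\sigma>0$, the first term of $\rho_s$ gives $\sigma^2M^{2\alpha+1}\log^{q-1}(e+n/\sigma^2)\le n$. In particular $M\le n/\sigma^2$, so $\sigma^2K\le2^{q-1}n\lambda^2$. Finally, the second term gives $\sigma^2\log d\le n\lambda^2$. \fin

\subsubsection{Proof of Lemma \ref{noise}}

Fix the design and a set $S$ with $|S|\le s$. Define $T:\cD_S\to\R^n$ by $Tg=n^{-1/2}(g(X_i))_i$. The supremum of $\sqrt n\,|V_n(g)|$ under the constraint $\|g\|_n^2+[g]_M^2\le1$ equals $|W^{1/2}\varepsilon|$, where
\[
W=T(T^*T+I)^{-1}T^* .
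\]
We have $\|W\|\le1$ and $\tr W\le\tr(TT^*)\le CsK$. By Gaussian concentration, $|W^{1/2}\varepsilon|\le\sqrt{CsK}+\sqrt{2z}$ with probability at least $1-e^{-z}$. Take $z=qs\log(d+1)+s+\log(1/\eta)$ and use a union bound over $S$. \fin

\subsubsection{Proof of Lemma \ref{upper}}

We use the following case of \cite[Theorem 7.2.1]{Tropp}. If $W$ is a sum of independent positive semidefinite matrices of norm at most $L$, and $\mu_+=\|\E W\|\ge L$, then
\[
\Pr(\|W\|>2\mu_+)\le2\,\frac{\tr\E W}{\mu_+}\,(e/4)^{\mu_+/L}.
\]
This extends to operators by restriction to increasing finite-dimensional subspaces.

Apply it in $\cD_S$, with $S=\{v\}$, to the operator whose quadratic form is $n\|g\|_n^2$. By Lemma~\ref{haar} we can take $L=CK$, and $\tr\E W\le nL$. Moreover $n/2\le\mu_+\le n$. The inequality of the lemma thus fails for a given $v$ with probability at most $4L(e/4)^{n/(2L)}$. Since $|\cP|\le(d+1)^q$, a union bound concludes. \fin

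\subsubsection{Proof of Lemma \ref{local}}

In this proof, constants depend only on $q$. For a finite sum $f=\sum c_Rh_R$, let $\mathcal Gf=(\sum c_R^2h_R^2)^{1/2}$.

\medskip\noindent\underline{Step 1: two inequalities free of $d$.}
We show that
\begin{equation}\label{free}
\|\cM\phi\|_2\le C\|\phi\|_2\quad\text{for all }\phi\in L^2,\qquad\|f\|_4\le C\|\mathcal Gf\|_4 .
\end{equation}
For the first, assume $\phi\ge0$ and write its Hoeffding decomposition as $\sum_u\phi_u$, with $u=\emptyset$ included. Only the terms with $u\subset v(R)$ contribute to the average over $R$, and there are at most $2^q$ of them. Hence
\[
(\cM\phi)^2\le2^q\sum_{|u|\le q}(\cM_u\phi_u)^2,
\]
where $\cM_u$ is the maximal operator over dyadic rectangles in the variables of $u$. By Doob's inequality in each variable, its norm on $L^2$ is at most $2^{|u|}$. Orthogonality of the $\phi_u$ concludes.

The second inequality is a variant of a square function estimate of Bourgain \cite{Bourgain}. By the triangle inequality, we may assume that all the sets $v(R)$ have the same size $k\ge1$. Colour the $d$ variables independently and uniformly with $k$ colours, and let $f^{\rm col}$ be the sum of the terms in which all $k$ colours occur. Then $f=(k^k/k!)\,\E f^{\rm col}$, so it is enough to bound $\|f^{\rm col}\|_4$ for a fixed colouring.

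The Haar functions of the variables of one colour, listed variable after variable, form a sequence of martingale differences. Changing their signs changes the $L^4$ norm of a linear combination by a factor of at most $3$ \cite{Burk}. Do this for each colour in turn, the other variables being fixed, with independent uniform signs $\epsilon_{a,I}$. This gives
\[
\|f^{\rm col}\|_4^4\le81^k\int\E\Big(\sum_Rc_Rh_R(x)\prod_{a\in v(R)}\epsilon_{a,I_a}\Big)^4dP(x)\le81^k9^k\|\mathcal Gf\|_4^4 ,
\]
where the sum runs over the terms of $f^{\rm col}$. The last step is Bonami's inequality $\E F^4\le9^k(\E F^2)^2$, valid for a polynomial $F$ of degree $k$ in independent signs \cite{Bonami}.

\medskip\noindent\underline{Step 2: the level sets.}
Let $g^\flat$ be the finite part of the Haar series of $g$ formed by the boxes with $P(R)\ge1/(BM)$. Then $\|g-g^\flat\|_2^2\le B^{-2\beta}\le1/B$. Put $G=\mathcal Gg^\flat$, so that $\|G\|_2\le1$.

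In this step $t$ runs over all integer powers of $2$. Let $\mathcal R_t$ be the family of boxes $R$ such that
\[
P(R)\ge1/(BM),\qquad P(R\cap\{G>t/B\})>P(R)/2,
\]
and let $U_t$ be their union. By \eqref{free}, $P(U_t)\le CP(G>t/B)$, and therefore
\begin{equation}\label{Ut}
\sum_tt^2P(U_t)\le CB^2 .
\end{equation}
Since $\|G\|_2\le1$, the set $U_t$ is empty when $t^2>2B^3M$.

Let $g^t$ be obtained from $g^\flat$ by deleting the terms with $R\in\mathcal R_t$. Then $g^t=g^\flat$ outside $U_t$. Each remaining box has at least half of its volume in $\{G\le t/B\}$. For $\phi\ge0$, it follows that
\[
\int(\mathcal Gg^t)^2\phi\,dP=\sum_{\substack{R\notin\mathcal R_t\\P(R)\ge1/(BM)}}\frac{c_R^2}{P(R)}\int_R\phi\,dP\le2\int_{\{G\le t/B\}}G^2\,\cM\phi\,dP .
\]
By duality and \eqref{free}, $\|g^t\|_4^4\le C\int_{\{G\le t/B\}}G^4\,dP$. Markov's inequality now gives
\[
\sum_tt^2P\big(\{|g^\flat|>t/2\}\setminus U_t\big)\le C\int_{\{G>0\}}G^4\sum_{t\ge BG}t^{-2}\,dP\le\frac C{B^2}.
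\]
We also have $\sum_tt^2P(|g-g^\flat|>t/2)\le C/B$ and $\sum_{t<1/B}t^2\le2/B^2$. Since $y^2\le3\sum_{t<y}t^2$ for $y\ge0$, we obtain
\begin{equation}\label{almost}
\|g\|_2^2\le3\sum_{t\in\cT}t^2P\big(U_t\cap\{|g|>t\}\big)+C/B .
\end{equation}
We choose $B$ such that $C/B\le\delta$.

\medskip\noindent\underline{Step 3: the lists.}
Go through $\mathcal R_t$ in a fixed order. Put a box in $\Lambda_t$ if at least half of its volume lies outside the boxes already chosen. Each chosen box adds a volume at least $1/(2BM)$ to their union, so $p_t\le2BM\,P(U_t)$.

Every box of $\mathcal R_t$, chosen or not, has more than half of its volume in this union. Hence $U_t\subset\Omega_t$, and \eqref{free} gives $P(\Omega_t)\le CP(U_t)$. Now \eqref{cost} follows from \eqref{Ut}, and \eqref{mass} follows from \eqref{almost}. \fin

\end{document}
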